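# Multi-Class MoreauGrad: The Price of Consistent Interpretation across Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Saliency maps are usually analyzed one class at a time, although a classifier's scores are tied together: probabilities sum to one, and predictions depend on differences of logits. The MoreauGrad map of Zhang and Farnia has a robustness guarantee that does not involve the input dimension $d$, but it is nonlinear in the score and breaks these ties. We ask whether this can be repaired. We consider three requirements: the maps should be *consistent* across classes, *faithful* to nearby gradients, and *integrable*, meaning gradients of smoothed scores. We prove that with three classes these requirements force a Lipschitz constant of order $\sqrt d$, even with unlimited computation and even for ReLU networks or convex logits. SmoothGrad with bounded noise is therefore optimal. In contrast, any two of the requirements can be met with no dependence on $d$, and we find the optimal order in every case. Our constructions use a Moreau envelope in the joint space of inputs and outputs. It gives a vector-valued Lasry–Lions theorem that preserves the Lipschitz constant and has the sharp dependence $\sqrt k$ on the number of outputs.

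## 1 Introduction

Gradient-based saliency maps are a standard way to inspect a neural network's predictions, and small input perturbations can change them drastically [2]. The usual remedy is to smooth the score before differentiating it. SmoothGrad [3] averages over input noise. For an $L$-Lipschitz score on $\mathbb R^d$ and noise of length $r$, the resulting map has Lipschitz constant of order $L\sqrt d/r$.

Zhang and Farnia [1] proposed MoreauGrad, which differentiates the Moreau envelope instead. For a weakly convex score and a small enough radius $r$, it returns a gradient from within distance $r$ of the input and is $L/r$-Lipschitz. The double envelope of Lasry and Lions [4] gives a similar guarantee for every Lipschitz score. For a single score, then, the factor $\sqrt d$ is unnecessary.

A classifier has several scores, however, and its maps are read side by side. Evidence for one class probability must be evidence against the others. Likewise, the explanation of "class $a$ rather than class $b$" should be the difference of two class maps. SmoothGrad respects these relations because it is linear. MoreauGrad does not: with envelope parameter $\rho<1$, it sends the opposite scores $\pm x^2/2$ to $x/(1+\rho)$ and $-x/(1-\rho)$. This leads to our question:

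> *Can the dimension-free robustness of MoreauGrad be obtained consistently for all classes at once?*

For two class probabilities it can, since we may smooth one and take the complement. We show that for three it cannot, and we determine what happens when one requirement is dropped. The table gives the optimal worst-case Lipschitz constant, in units of $L/r$, for $k\ge2$ unconstrained scores.

| Requirements | Optimal constant | Attained by |
|---|---|---|
| faithful, integrable | $\Theta(1)$ | Lasry–Lions envelope (known) |
| consistent, faithful | $\Theta(\sqrt{\min\{d,k\}})$ | Theorem 2 |
| consistent, integrable | $\Theta(\sqrt{\min\{d,k\}})$ | Theorem 3, or SmoothGrad if $d<k$ |
| all three | $\Theta(\sqrt d)$ | SmoothGrad with bounded noise |

Our contributions are:

- Proving that three classes force the factor $\sqrt d$, through an attack on a single input coordinate.
- Making any bounded saliency map, gradient or not, robust by local averaging with a dimension-free constant.
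- Constructing a smoothed classifier with the smoothness of Gaussian smoothing, but with $k$ in place of $d$.
- Showing that the lower bound survives a faithfulness error of order $1/\sqrt d$ and disappears for any fixed error.

## 2 Related Work

**Robust Interpretation.** Smoothing-based guarantees for saliency maps appear in [1, 6, 7], and [8] obtains structured maps through adversarial training. These works explain one score at a time. Our consistency and faithfulness conditions are related to the linearity and dummy axioms of [9]. The impossibility theorems of [10, 11] concern other goals, namely inferring model behavior and providing recourse.

**Smoothing of Scalar Functions.** Duchi, Bartlett and Wainwright [12] show that $\sqrt d$ is necessary for convolution. Kornowski and Shamir [5] show, under an invariance assumption, that it is necessary up to logarithms for smoothers making polynomially many local queries. The Lasry–Lions envelope escapes both bounds. Our lower bound applies to every smoother, however it is computed.

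**Smoothing of Vector-valued Maps.** Obstructions to smooth or affine approximation in Hilbert space go back to [13, 14, 15]. In particular, Lipschitz maps with infinite-dimensional range need not be uniform limits of maps with Lipschitz derivative. Our second-difference test is a quantitative form of that known obstruction. The new step is to encode such a map in just three scalar scores. For $k$ outputs, the best earlier upper bound we know is $O(\min\{k,\sqrt d\})$, from coordinatewise envelopes or convolution.

We borrow three further ideas. Azagra, Le Gruyer and Mudarra [16] write a Lipschitz map as a partial gradient of a smooth function on a product space, in order to prove Kirszbraun's extension theorem. Our lifting is a variant of theirs and of the Fitzpatrick-function approach in [17]. The dyadic summation in Appendix A.2 is standard for quasi-linear maps [18]. The iteration in Appendix A.6 is Blackwell's approachability argument [19].

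## 3 Preliminaries

### 3.1 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $B(x,r)$ for a closed ball, and $|t|$ for the entrywise absolute value.

For a Lipschitz map $g$, the Clarke derivative $\partial g(x)$ is the convex hull of the limits of $Dg(x_j)$ as $x_j\to x$. Its Goldstein enlargement [21] is the compact convex set
$$\partial_r g(x)=\operatorname{conv}\bigcup_{y\in B(x,r)}\partial g(y).$$
We use three standard facts [20, Chapter 2]:

- For scalar $g$, the points $x_j$ may be required to avoid any given null set.
- $\partial\langle u,g\rangle(x)=\{J^\top u:J\in\partial g(x)\}$.
- The Clarke gradient of a maximum over a compact family of quadratics is the convex hull of the active gradients (Danskin's theorem).

A classifier is an $L$-Lipschitz map $f:\mathbb R^d\to\mathbb R^k$. A *contrast* $u\in\mathbb R^k$ defines the score $f_u=\langle u,f\rangle$. For example, $u=e_c$ gives a class score and $u=e_a-e_b$ gives a margin.

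**Definition 1.** An *interpretation* of $f$ is a family of maps $I_u:\mathbb R^d\to\mathbb R^d$, $u\in\mathbb R^k$. It is *$K$-robust* if each $I_u$ is $K\|u\|$-Lipschitz. Given $r>0$, it is

1. *consistent* if $I_u(x)=J(x)^\top u$ for some matrix field $J$;
2. *faithful* if $I_u(x)\in\partial_r f_u(x)$ for all $u$ and $x$;
3. *integrable* if each $I_u$ is the gradient of a function $G_u$ with $|G_u-f_u|\le Lr\|u\|$.

Faithfulness says that an explanation is an average of true gradients near the input. In particular, it gives no weight to a direction that the score ignores throughout that neighborhood.

### 3.2 Smoothed Gradient-based Saliency Maps

The Moreau envelope of $g$ is $g^\rho(x)=\min_{x'}\{g(x')+\|x'-x\|^2/(2\rho)\}$, and MoreauGrad is $\nabla g^\rho$. Suppose $g$ is $\lambda$-weakly convex, meaning that $g+\frac\lambda2\|\cdot\|^2$ is convex, and $\rho\lambda<1$. Then the minimizer $x'$ is unique and is characterized by $(x-x')/\rho\in\partial g(x')$. Moreover,
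$$\nabla g^\rho(x)=\frac{x-x'}{\rho},\qquad \operatorname{Lip}(\nabla g^\rho)\le\max\Big\{\frac1\rho,\frac{\lambda}{1-\rho\lambda}\Big\}.\tag{1}$$
These facts are standard; see [1, Theorem 1]. The two baselines below are also known [4, 12].

**Proposition 1.**

1. *For every $L$-Lipschitz $g:\mathbb R^d\to\mathbb R$ there is $G$ with $|G-g|\le Lr$, $\nabla G(x)\in\partial_r g(x)$ for all $x$, and $\operatorname{Lip}(\nabla G)\le3L/r$.*
2. *SmoothGrad with noise uniform on $B(0,r)$ is consistent, faithful, integrable and $L\sqrt d/r$-robust.*

*Proof.* Appendix A.1 verifies the constants. ∎

## 4 Three Classes: A Dimension-dependent Lower Bound

Our main lower bound needs less than Definition 1. It involves only the three class maps, and it allows an error in faithfulness.

**Theorem 1.** *Let $d\ge3$, $L,r>0$ and $0\le\varepsilon\le1/2400$, and put*
$$\Lambda=\min\Big\{\sqrt{d/3},\ \frac1{2400\,\varepsilon}\Big\},$$
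*where $1/0=\infty$. There is an $L$-Lipschitz $f:\mathbb R^d\to\mathbb R^3$ whose entries sum to one, and are nonnegative if $Lr\le1/36$, with the following property. Suppose that $C^1$ functions $G_1,G_2,G_3$ satisfy*
$$\sum_{c=1}^3\nabla G_c(x)=0,\qquad \operatorname{dist}\big(\nabla G_c(x),\partial_r f_c(x)\big)\le\varepsilon L\quad\text{for all }x,c.$$
*Then there are an input $x$, a coordinate $i$ and a step $0<\delta\le16r/\Lambda$ such that*
$$|\partial_iG_1(x+\delta e_i)-\partial_iG_1(x)|\ge L/16.$$
*In particular, if $\varepsilon=0$ then $\operatorname{Lip}(\nabla G_1)\ge L\sqrt d/(444\,r)$.*

*Proof.* See Appendix A.2. ∎

The example is a gated linear layer. Split the input into three blocks $x=(t,y,z)$ and set
$$\phi_1=\langle y,|t|\rangle,\qquad\phi_2=\langle z,|t|\rangle,\qquad\phi_3=-\langle y+z,|t|\rangle.\tag{2}$$
For fixed $t$, faithful smoothings of these scores depend only on $y$, on $z$ and on $y+z$, respectively. If their sum is constant, they solve Pexider's functional equation and are therefore affine in those variables. Their common slope is a smoothing of the whole vector map $t\mapsto|t|$. Thus smoothing three scores is as hard as smoothing about $d/3$ of them.

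Neither piecewise linearity nor convexity removes the obstruction.

**Corollary 1.** *There is an absolute constant $c_0>0$ such that the following hold for all $d\ge3$ and $L,r>0$.*

1. *Some $L$-Lipschitz ReLU network with three outputs summing to one forces $\operatorname{Lip}(\nabla G_1)\ge c_0L\sqrt d/r$ under the hypotheses of Theorem 1 with $\varepsilon=0$.*
2. *There are convex $L$-Lipschitz logits $\ell_1,\ell_2,\ell_3$ with the following property. If $C^1$ functions $H_1,H_2,H_3$ satisfy $\nabla(H_a-H_b)(x)\in\partial_r(\ell_a-\ell_b)(x)$ for all $a,b,x$, then $\max_c\operatorname{Lip}(\nabla H_c)\ge c_0L\sqrt d/r$.*

*Proof.* See Appendix A.3. ∎

Convex logits are the most favorable case for MoreauGrad. Each class map is then $1/\rho$-Lipschitz and faithful at radius $\rho L$. By part 2, the differences of these maps can fail to be faithful to the margins even at a radius of order $\sqrt d\,\rho L$.

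## 5 Lifted MoreauGrad

To keep consistency without paying for the dimension, we take one Moreau envelope in the joint space of inputs and outputs.

**Definition 2.** Let $\Gamma\subset\mathbb R^d\times\mathbb R^m$ be closed and nonempty, and suppose that $\|v\|\le\theta\|y\|+C$ for all $(y,v)\in\Gamma$, with constants $\theta<1$ and $C$. Set
$$\Psi_\Gamma(x,w)=\frac14\max_{(y,v)\in\Gamma}\big\{\|v+w\|^2-\|y-x\|^2\big\}-\frac12\|w\|^2.$$
The *lifted envelope* $\Phi_\Gamma$ is the Moreau envelope of $\Psi_\Gamma$ in the variable $(x,w)$, with $\rho=1$.

Taking $\Gamma$ to be the closure of the graph of a saliency map gives the first construction.

**Theorem 2.** *Let $S:\mathbb R^d\to\mathbb R^m$ be any map with $\|S\|\le\mu$, and let $r>0$. There is a $3\mu/r$-Lipschitz map $\bar S$ such that*
$$\bar S(x)\in\overline{\operatorname{conv}}\,S(B(x,r))\quad\text{for all }x.$$
*After scaling to $\mu=1$ and $r=3$, one may take $\bar S(x)=\nabla_w\Phi_\Gamma(x,0)$, where $\Gamma$ is the closure of the graph of $S$.*

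*Proof.* See Appendix A.4. ∎

The map $S$ need not be a gradient or even continuous. Like SmoothGrad, the construction therefore applies to any bounded attribution method. Applied to the Jacobian of $f$, it gives a consistent and faithful interpretation.

Taking $\Gamma$ to be the graph of the classifier gives the second construction. Here we also average over Gaussian noise, but only in the $k$ output coordinates.

**Theorem 3.** *For every $L$-Lipschitz $f:\mathbb R^d\to\mathbb R^k$ and every $r>0$, there is a $C^1$ map $G:\mathbb R^d\to\overline{\operatorname{conv}}\,f(\mathbb R^d)$ with*
$$\operatorname{Lip}(G)\le L,\qquad\sup_x\|G(x)-f(x)\|\le Lr,\qquad\operatorname{Lip}(DG)\le L\sqrt k/r.$$
*For any $L'>L$, these properties hold with $L'$ in place of $L$ for the explicit map*
$$G(x)=L'\,\mathbb E\,\nabla_w\Phi_\Gamma\big(x,\,rZ/\sqrt k\big),\qquad Z\sim\mathcal N(0,I_k),\quad\Gamma=\operatorname{graph}(f/L').\tag{3}$$

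*Proof.* See Appendix A.4. ∎

In particular, if $f$ outputs probability vectors, then so does $G$.

## 6 Optimal Robustness

Combining these results with matching examples gives the table in the introduction.

**Theorem 4.** *Let $d\ge3$, $k\ge2$ and $\nu=\min\{d,k\}$. For a set of requirements from Definition 1, let $K^*$ be the infimum of all $K$ such that every $L$-Lipschitz $f:\mathbb R^d\to\mathbb R^k$ has a $K$-robust interpretation meeting them. Then $K^*r/L$ lies in*

1. $[1,\,3]$ *for faithful and integrable interpretations;*
2. $[\sqrt\nu/8,\ 3\sqrt\nu]$ *for consistent and faithful interpretations;*
3. $[\sqrt\nu/8,\ \sqrt\nu]$ *for consistent and integrable interpretations;*
4. $[\sqrt d/444,\ \sqrt d]$ *for interpretations with all three properties.*

*Proof.* See Appendix A.5. ∎

Theorem 1 keeps the order $\sqrt d$ when the faithfulness error is $\varepsilon=O(1/\sqrt d)$. Some such restriction is needed, because any fixed error permits a dimension-free constant.

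**Theorem 5.** *Let $f:\mathbb R^d\to\mathbb R^k$ be $L$-Lipschitz, $r>0$ and $0<\varepsilon\le1$. There is a $C^1$ map $G$ such that, for all $x$,*
$$\|G(x)-f(x)\|\le Lr,\qquad\operatorname{dist}\big(DG(x),\partial_rf(x)\big)\le\varepsilon L,$$
*and $\operatorname{Lip}(DG)\le(L/r)(2k/\varepsilon)^{Ck/\varepsilon^2}$ for an absolute constant $C$.*

*Proof.* See Appendix A.6. ∎

If the entries of $f$ sum to one, projecting $G$ orthogonally onto that hyperplane preserves all three bounds. For three classes and small $\varepsilon$, the best constant valid in all dimensions is therefore between $\Omega(1/\varepsilon)$ and $\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$, in units of $L/r$. We have not closed this gap.

## 7 Conclusion

The dimension-free robustness of envelope methods depends on treating the classes separately. If three class maps must be faithful gradients of one smoothed classifier, no method improves on the order of SmoothGrad's constant. Giving up either faithfulness or integrability replaces $\sqrt d$ by the sharp factor $\sqrt{\min\{d,k\}}$.

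Our results are worst-case and theoretical. The lifted envelope involves a global maximization, and we make no claim that it is efficient for general networks, where [5] gives an obstacle already for one score. Finding architectures for which it is tractable remains open, as does the true dependence on $\varepsilon$ in Theorem 5.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

For part 1, scale to $L=1$ and $r=3$. The function $\psi(x)=\max_y\{g(y)-\|y-x\|^2/4\}$ is 1-Lipschitz and $\frac12$-weakly convex, and $g\le\psi\le g+1$. Let $G$ be its Moreau envelope with $\rho=1$. Then $\psi-\frac12\le G\le\psi$, and $\nabla G$ is 1-Lipschitz by (1).

We have $\nabla G(x)=x-x'\in\partial\psi(x')$, so $\|x-x'\|\le1$. By Danskin's theorem, $\nabla G(x)$ is a convex combination of vectors $(y-x')/2$, where $y$ attains $\psi(x')$. Optimality of $y$ gives $(y-x')/2\in\partial g(y)$, and hence $\|y-x'\|\le2$. Therefore $\nabla G(x)\in\partial_3g(x)$.

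For part 2, let $G(x)=\mathbb Ef(x+rU)$ with $U$ uniform on the unit ball. Then $DG(x)=\mathbb E\,Df(x+rU)$ and $\|G-f\|\le Lr$, which gives the three properties. By the divergence theorem,
$$\nabla\langle u,G\rangle(x)=\frac dr\,\mathbb E[f_u(x+rW)W],$$
with $W$ uniform on the unit sphere. Robustness follows from $\mathbb E|\langle W,h\rangle|\le\|h\|/\sqrt d$. ∎

### A.2 Proof of Theorem 1

Let $n$ be the largest power of 4 with $\sqrt n\le\Lambda$. Then $3n\le d$ and $\sqrt n>\Lambda/2$. The classifier will ignore all but $3n$ coordinates, so we set the others to zero and write $x=(t,y,z)\in(\mathbb R^n)^3$.

For $\phi$ in (2), almost everywhere
$$\|D\phi\|^2=4\|t\|^2+\|y\|^2+\|z\|^2+\|y+z\|^2\le4\|x\|^2.$$
Thus $\phi$ is 8-Lipschitz on $B(0,4)$, where also $|\phi_c|\le8\sqrt2<12$. Let $\Pi$ be the projection onto this ball and define
$$f_c(x)=\tfrac13+Lr\,\phi_c\big(\Pi(x/(8r))\big).$$
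This map is $L$-Lipschitz, its entries sum to one, and they are nonnegative if $Lr\le1/36$.

By scaling, assume $L=8$ and $r=1/8$, and put $s=1/\sqrt n$. We must find a step $se_i$ that changes $\partial_iG_1$ by at least $1/2$. We use the hypotheses only on $B(0,3)$.

**Step 1: consequences of faithfulness.** The functions $\phi_1,\phi_2,\phi_3$ are constant along the respective subspaces
$$N_1=\{(0,0,h)\},\qquad N_2=\{(0,h,0)\},\qquad N_3=\{(0,h,-h)\}.$$
Hence $\partial_rf_c(x)\perp N_c$ for $x\in B(0,3)$. Put $\kappa=16\varepsilon$. Integrating along segments gives
$$|G_c(x)-G_c(x')|\le\kappa\quad\text{if }x,x'\in B(0,3),\ \ x-x'\in N_c,\ \ \|x-x'\|\le2.\tag{4}$$

For $\|t\|\le1$, define $A_t(y)=G_1(t,y,0)-G_1(t,0,0)$. If $\|y\|\le1$, the $y$-block of any element of $\partial_rf_1(t,y,0)$ is an average of vectors $|t'|$ with $\|t'-t\|\le1/8$. It is therefore within $1/8$ of $|t|$, and integration gives
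$$|A_t(y)-\langle y,|t|\rangle|\le\tau:=\tfrac18+8\varepsilon\qquad(\|y\|\le1).\tag{5}$$

**Step 2: $A_t$ is almost additive.** Let $\|y\|,\|h\|\le\sqrt2$ and $\|y+h\|\le2$. Consider
$$\Box G=G(t,y+h,-h)-G(t,h,-h)-G(t,y,0)+G(t,0,0).$$
The four points lie in $B(0,3)$ and form a parallelogram with sides in $N_2$ and $N_3$ of length at most 2. By (4), $|\Box G_2|\le2\kappa$ and $|\Box G_3|\le2\kappa$. Since $\sum_cG_c$ is constant, $|\Box G_1|\le4\kappa$.

Replacing the last block $-h$ by $0$ in the first two terms changes $\Box G_1$ by at most $2\kappa$, again by (4). Therefore
$$|A_t(y+h)-A_t(y)-A_t(h)|\le6\kappa.\tag{6}$$

**Step 3: from dense vectors to coordinate vectors.** Let $v_1,\dots,v_4$ be orthonormal and $v=\frac12\sum v_i$. Apply (6) to the pairs $(v_1,v_2)$, $(v_3,v_4)$, $(v_1+v_2,v_3+v_4)$ and $(v,v)$. This gives
$$\Big|A_t(v)-\tfrac12\sum_{i=1}^4A_t(v_i)\Big|\le12\kappa.$$
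Let $E_j$ be the supremum of $|A_t(2^{-j}\sum v_i)-2^{-j}\sum A_t(v_i)|$ over orthonormal systems of size $4^j\le n$. Splitting a system into four equal groups gives $E_j\le12\kappa+2E_{j-1}$. Since $E_0=0$, we get $E_j\le12\kappa(2^j-1)$.

Equation (6) also gives $|A_t(e_i)+A_t(-e_i)|\le6\kappa$. Consequently, for every $\xi\in\{\pm1\}^n$,
$$A_t(s\xi)\le s\sum_{i=1}^n\xi_iA_t(e_i)+18\kappa\sqrt n.\tag{7}$$

**Step 4: a large second difference.** Let $t$ have independent entries equal to $0,s,-s$ with probabilities $\frac12,\frac14,\frac14$. Set $\xi_i=1$ if $t_i\ne0$, and $\xi_i=-1$ otherwise. Then $\|t\|\le1$, $\|s\xi\|=1$ and $\mathbb E\langle s\xi,|t|\rangle=\frac12$. By (5) and (7),
$$s\sum_i\mathbb E[\xi_iA_t(e_i)]\ge\tfrac12-\tau-18\kappa\sqrt n\ge\tfrac38-296\,\varepsilon\sqrt n\ge\tfrac14.$$

Since $sn=1/s$, there are an index $i$ and values of the other entries of $t$ for which the conditional expectation of $\xi_iA_t(e_i)$ is at least $s/4$. Fix these values, and let $\psi(\theta)$ denote $A_t(e_i)$ with $t_i=\theta$. The conditional expectation equals $\frac14[\psi(s)-2\psi(0)+\psi(-s)]$, so
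$$\psi(s)-2\psi(0)+\psi(-s)\ge s.$$

By the mean value theorem, $\psi'(\theta+s)-\psi'(\theta)\ge1$ for some $\theta\in[-s,0]$. Finally,
$$\psi'(t_i)=\partial_{t_i}G_1(t,e_i,0)-\partial_{t_i}G_1(t,0,0).$$
One of these two terms changes by at least $1/2$ when $t_i$ moves from $\theta$ to $\theta+s$.

Undoing the scaling gives a change of at least $L/16$ over a step $8r/\sqrt n\le16r/\Lambda$. The last assertion follows from $256\sqrt3<444$. ∎

### A.3 Proof of Corollary 1

For part 1, take $f$ from Theorem 1 with parameters $L/2$, $2r$ and $\varepsilon=1/(2400\sqrt d)$. Average $f$ over balls of radius $r/2$ to obtain $\hat f$. Its Jacobian is Lipschitz and lies in $\partial_{r/2}f$.

Interpolate $\hat f$ linearly on a uniform triangulation of a large cube, and clip inputs to that cube. Call the result $\tilde f$. Its entries sum to one. It is continuous and piecewise linear with finitely many pieces, and every such map is a ReLU network [22].

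As the mesh shrinks, $D\tilde f$ converges uniformly to $D\hat f$ on the interiors of the simplices. For a fine mesh, $\tilde f$ is therefore $L$-Lipschitz, and $\partial_r\tilde f_c(x)$ lies within $\varepsilon L/2$ of $\partial_{2r}f_c(x)$ on the bounded set used in A.2. That proof applies with $\Lambda=\sqrt{d/3}$.

For part 2, use the normalization of A.2. For scalars $a,b$, let $\chi(a,b)=|a||b|+a^2+b^2$ and $b_\pm=\max\{\pm b,0\}$. Both functions
$$\chi(a,b)\pm b|a|=(|a|+b_\pm)^2+b_\mp^2$$
are convex, and so is their average $\chi$. Put $\omega=\sum_i[\chi(t_i,y_i)+\chi(t_i,z_i)]$ and
$$\ell_1=\omega-\phi_2,\qquad\ell_2=\omega+\phi_1,\qquad\ell_3=\omega.$$

These logits are convex. Since $\|\nabla\omega\|\le6\|x\|$ almost everywhere, they are 32-Lipschitz on $B(0,4)$. Extend each from that ball by
$$x\mapsto\min_{x'\in B(0,4)}\{\ell_c(x')+32\|x-x'\|\},$$
which preserves both properties.

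On the ball, the margins $\ell_2-\ell_3$, $\ell_3-\ell_1$ and $\ell_1-\ell_2$ equal $\phi_1$, $\phi_2$ and $\phi_3$. Apply A.2 with $\varepsilon=0$ to $G_1=H_2-H_3$, $G_2=H_3-H_1$ and $G_3=H_1-H_2$, and rescale. ∎

### A.4 Proofs of Theorems 2 and 3

**Lemma 1.** *The gradient of $\Phi_\Gamma$ is 1-Lipschitz. For every $(x,w)$ there is a finitely supported random point $(Y,V)$ of $\Gamma$, with mean $(\bar y,\bar v)$, all of whose values maximize*
$$\|v-\bar v+2w\|^2-\|y+\bar y-2x\|^2\quad\text{over }(y,v)\in\Gamma.\tag{8}$$
*Any such random point satisfies $\nabla\Phi_\Gamma(x,w)=(\bar y-x,\ \bar v-w)$.*

*Proof.* By the growth condition on $\Gamma$, the maximum defining $\Psi_\Gamma$ can be restricted to a compact set, locally uniformly in $(x,w)$. The function $\Psi_\Gamma+\frac14\|(x,w)\|^2$ is a maximum of affine functions. Thus $\Psi_\Gamma$ is $\frac12$-weakly convex, and (1) gives the Lipschitz bound.

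By Danskin's theorem, $\partial\Psi_\Gamma(x',w')$ consists of the vectors $\frac12(\bar y-x',\bar v-w')$, where $(\bar y,\bar v)$ is an average of maximizers at $(x',w')$. So $(x',w')$ is the minimizer defining $\Phi_\Gamma(x,w)$ exactly when
$$(x-x',w-w')=\tfrac12(\bar y-x',\bar v-w')$$
for such an average. Equivalently, $x'=2x-\bar y$ and $w'=2w-\bar v$. Substituting these gives (8) and the gradient formula. ∎

**Proof of Theorem 2.** Scale to $\mu=1$ and $r=3$. By Lemma 1, $\bar S(x)=\nabla_w\Phi_\Gamma(x,0)=\bar v$ is 1-Lipschitz.

Put $x'=2x-\bar y$. The point $(x',S(x'))\in\Gamma$ gives a nonnegative value in (8). Hence
$$\|Y-x'\|\le\|V-\bar v\|\le2.$$
Also, because $\mathbb E\|V-\bar v\|^2\le1$,
$$\|x-x'\|=\tfrac12\|\bar y-x'\|\le\tfrac12\mathbb E\|V-\bar v\|\le\tfrac12.$$
Thus $\|Y-x\|\le5/2<3$. Every value of $V$ is therefore in the closure of $S(B(x,3))$, which proves the claim. ∎

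**Proof of Theorem 3.** Fix $L'>L$, let $\Gamma$ and $G$ be as in (3), and put $\sigma=r/\sqrt k$. The growth condition holds with $\theta=L/L'$.

At $w=0$, consider the constant random point $(x,f(x)/L')$. The objective (8) becomes $\|f(y)-f(x)\|^2/L'^2-\|y-x\|^2$, which is maximized at $y=x$. Lemma 1 gives
$$\nabla_w\Phi_\Gamma(x,0)=f(x)/L'.$$
Since $\nabla\Phi_\Gamma$ is 1-Lipschitz, $G$ is $L'$-Lipschitz and $\|G-f\|\le L'\sigma\,\mathbb E\|Z\|\le L'r$.

The lemma also gives $L'(\nabla_w\Phi_\Gamma(x,w)+w)\in\operatorname{conv}f(\mathbb R^d)$. As $\mathbb EZ=0$, the map $G$ takes values in the closed convex hull.

Gaussian integration by parts gives $G(x)=\frac{L'}\sigma\mathbb E[Z\,\Phi_\Gamma(x,\sigma Z)]$. Since $\nabla\Phi_\Gamma$ grows at most linearly, we may differentiate under the expectation:
$$DG(x)=\frac{L'}\sigma\,\mathbb E\big[Z\,\nabla_x\Phi_\Gamma(x,\sigma Z)^\top\big].$$
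Let $\Delta=\nabla_x\Phi_\Gamma(x,\sigma Z)-\nabla_x\Phi_\Gamma(x',\sigma Z)$. The variables $Z_1,\dots,Z_k$ are orthonormal in $L^2$, so Bessel's inequality gives
$$\|\mathbb E[Z\Delta^\top]\|^2\le\mathbb E\|\Delta\|^2\le\|x-x'\|^2.$$
Thus $\operatorname{Lip}(DG)\le L'\sqrt k/r$.

Finally, let $L'\downarrow L$. By Arzelà–Ascoli, a subsequence of these maps converges locally uniformly together with their Jacobians. The limit has all the stated properties. ∎

### A.5 Proof of Theorem 4

**Upper bounds.** For part 1, apply Proposition 1(1) to each $f_u$. For part 2, apply Theorem 2 to any selection $S(y)\in\partial f(y)$, for which $\|S\|\le L\sqrt\nu$, and take $J=\bar S$. For part 3, use the better of Theorem 3 and Proposition 1(2). For part 4, use Proposition 1(2).

**Lower bounds.** For part 4, take the first two scores of Theorem 1 with $\varepsilon=0$, padded with zeros. The contrasts $e_1$, $e_2$ and $-e_1-e_2$ give three functions satisfying that theorem's hypotheses.

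For the other parts, let $L=1$ and $f(x)=(|x_1|,\dots,|x_\nu|,0,\dots,0)$. All test inputs vanish beyond coordinate $\nu$.

*Part 1.* Faithfulness forces $I_{e_1}(\pm se_1)=\pm e_1$ for every $s>r$. Hence $K\ge1/r$.

*Part 2.* Faithfulness forces $I_{e_i}(x)=a_i(x)e_i$ for $i\le\nu$, with each $a_i$ being $K$-Lipschitz. Let $u=e_1+\dots+e_\nu$. Every $p\in\partial f_u(y)$ satisfies $\langle p,y\rangle=f_u(y)$ and $\|p\|\le\sqrt\nu$. Consistency and faithfulness at $u$ therefore give
$$\sum_{i\le\nu}a_i(x)x_i\ge f_u(x)-2r\sqrt\nu.$$
Take $x=s\xi$ with uniform random signs $\xi$ and $s=4r/\sqrt\nu$. Then $\sum_i\mathbb E[\xi_ia_i(s\xi)]\ge\nu/2$. Flipping $\xi_i$ shows that each term is at most $Ks$. So $K\ge\sqrt\nu/(8r)$.

*Part 3.* Let $G=(G_{e_1},\dots,G_{e_k})$. By consistency, $G_u-\langle u,G\rangle$ is constant for each $u$. Integrability and $f(0)=0$ then give $\|G(x)-G(0)-f(x)\|\le2r$.

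Draw $(t,\xi)$ as in Step 4 of A.2, with $\nu$ coordinates and $s=8r/\sqrt\nu$. Since $\mathbb E\xi=0$,
$$\sum_{i\le\nu}\mathbb E[\xi_iG_{e_i}(t)]\ge\nu s/2-2r\sqrt\nu=\nu s/4.$$
Each term is a quarter of an averaged second difference with step $s$, so it is at most $Ks^2/4$. Hence $K\ge\sqrt\nu/(8r)$. ∎

### A.6 Proof of Theorem 5

Scale to $L=r=1$. We first make the faithfulness error almost orthogonal to one prescribed matrix field.

**Lemma 2.** *Let $0<\eta\le1/8$ and $\beta\ge1$, and let $M:\mathbb R^d\to\mathbb R^{k\times d}$ be $\beta$-Lipschitz with $\|M\|\le1$. There are a $C^1$ map $G$ with $\|G-f\|\le1$ and a field $J(x)\in\partial_1f(x)$ such that, with $R=DG-J$,*
$$\|R\|\le3\sqrt k,\qquad|\langle R,M\rangle|\le8k\eta,\qquad\operatorname{Lip}(DG)+\operatorname{Lip}(J)\le9k\beta/\eta^3.$$

*Proof.* Let $\hat f$ be the average of $f$ over balls of radius $1/2$. It is $C^1$ and 1-Lipschitz, with $\|\hat f-f\|\le1/2$ and $D\hat f(y)\in\partial_{1/2}f(y)$. Put
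$$s=\eta/\beta,\qquad b=\sqrt k/(\eta s),\qquad a=\eta/b=\eta^3/(\sqrt k\,\beta).$$
Theorem 3 gives a 1-Lipschitz $F$ with $\|F-\hat f\|\le\eta s$ and $\operatorname{Lip}(DF)\le b$.

Let $U$ be uniform on the unit ball of $\mathbb R^k$, and set $T(x)=x+sM(x)^\top U$. The map $T-\mathrm{id}$ is $\eta$-Lipschitz and bounded by $s$. Define
$$H(x)=\mathbb EF(T(x)),\qquad P(x)=\mathbb E\,DF(T(x)),\qquad S(x)=\mathbb E\,D\hat f(T(x)).$$
Then $H$ is 2-Lipschitz, $P$ is $2b$-Lipschitz, and $\|P\|,\|S\|\le\sqrt k$.

The vector field $u\mapsto(F-\hat f)(x+sM(x)^\top u)$ on $\mathbb R^k$ has divergence $s\langle DF-D\hat f,M(x)\rangle$. The unit ball has surface-to-volume ratio $k$, so the divergence theorem gives
$$|\langle P(x)-S(x),M(x)\rangle|\le k\eta.\tag{9}$$

*Construction of $G$.* Wherever $M$ is differentiable, each row of $DH-P$ has norm at most $\eta$. Hence $\partial_aH_c(x)$ lies within $\eta+2ba=3\eta$ of row $c$ of $P(x)$. Apply Proposition 1(1), with radius $a$, to each $H_c$. The resulting map $G$ satisfies
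$$\|DG-P\|\le3\eta\sqrt k,\qquad\operatorname{Lip}(DG)\le6\sqrt k/a,$$
$$\|G-f\|\le2a\sqrt k+s+\eta s+\tfrac12\le1.$$

*Construction of $J$.* Apply Theorem 2 to $S$ with radius $a$. The resulting field $J$ is $3\sqrt k/a$-Lipschitz, and
$$J(x)\in\overline{\operatorname{conv}}\,S(B(x,a))\subset\partial_{a+s+1/2}f(x)\subset\partial_1f(x).$$
The bounds on $\|R\|$ and on the Lipschitz constants follow.

For $\|y-x\|\le a$, applying (9) at $y$ gives
$$|\langle P(x)-S(y),M(x)\rangle|\le2ba+2\sqrt k\,\beta a+k\eta\le5k\eta.$$
This bound passes to the closed convex hull, so it holds with $J(x)$ in place of $S(y)$. Adding $\|DG-P\|\le3k\eta$ gives $|\langle R,M\rangle|\le8k\eta$. ∎

To prove the theorem, set
$$N=\lceil10k/\varepsilon^2\rceil,\qquad\eta=\frac1{48\sqrt k\,N},\qquad\alpha=9k/\eta^3,\qquad Q_0=0.$$
For $j=0,\dots,N-1$, apply Lemma 2 with $M=Q_j/(3\sqrt k\,N)$ and $\beta=\alpha^j$. Call the results $G^{(j+1)},J^{(j+1)},R^{(j+1)}$, and put $Q_{j+1}=Q_j+R^{(j+1)}$.

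By induction, $\|Q_j\|\le3\sqrt k\,j$ and $\operatorname{Lip}(Q_j)\le j\alpha^j$, so the lemma applies at every step. At each input,
$$\|Q_{j+1}\|^2\le\|Q_j\|^2+2(3\sqrt k\,N)(8k\eta)+9k=\|Q_j\|^2+10k.$$
Thus $\|Q_N\|/N\le\sqrt{10k/N}\le\varepsilon$.

Let $G$ and $J$ be the averages of the $G^{(j)}$ and of the $J^{(j)}$. Then $\|G-f\|\le1$, $J(x)\in\partial_1f(x)$ and $\|DG-J\|\le\varepsilon$. Finally,
$$\operatorname{Lip}(DG)\le\alpha^N\le(2k/\varepsilon)^{Ck/\varepsilon^2}$$
for an absolute constant $C$. ∎
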